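# Optimal methods for variational inequalities with a bounded pointwise condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical complexity of a strongly monotone variational inequality is governed by $L/\mu$, the largest local Lipschitz constant divided by the smallest local monotonicity constant. We prove that it suffices to compare the two constants at the same point. If their ratio is at most $\gamma$ near the feasible set, then $O(\gamma\ln(1/\varepsilon))$ values of the operator reduce a given bound on the distance to the solution by the factor $\varepsilon$. In high dimension, no deterministic method does better in order. The operator need not be Lipschitz or strongly monotone, but it is evaluated outside the feasible set. We also give two methods that need no constants of the problem. One of them depends, up to logarithmic terms, only on the average of the local condition numbers over distance scales.

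---

Equilibria of games, saddle points and optimality conditions of convex programs can all be written as variational inequalities (VIs) with a monotone operator [1].

Suppose the operator is $L$-Lipschitz and $\mu$-strongly monotone. The projection method then needs on the order of $(L/\mu)^2\ln(1/\varepsilon)$ steps. Extragradient-type methods [2, 3], in particular that of Yu. E. Nesterov and L. Scrimali [4], need $O((L/\mu)\ln(1/\varepsilon))$ steps, which is optimal. F. S. Stonyakin [5] made the method of [4] adaptive and replaced $L$ by an average of local constants found by backtracking. Later work removes the knowledge of $L$ or relaxes the Lipschitz condition in other ways; see, for example, [6, 7].

These estimates localize only the numerator of $L/\mu$. Yet where an operator varies quickly it may also be very strongly monotone, and then it is well conditioned at every point although $L/\mu$ is huge or infinite. If $\gamma$ bounds the pointwise ratio of the two constants, the best earlier estimate in terms of $\gamma$ alone that we know is $O(\gamma^2\ln(1/\varepsilon))$, for unconstrained problems (Remark 1).

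In this paper we obtain the optimal estimate $O(\gamma\ln(1/\varepsilon))$, with constraints and independently of the dimension (Theorem 2 and Corollary 1). We then remove the need to know any constants (Theorems 3 and 4). The main tool is an inequality that bounds the oscillation of the operator by its own monotonicity gain and takes the place of the Lipschitz condition (Theorem 1).

Let $Q\subset\mathbb R^n$ be closed and convex, and let $\|\cdot\|$ be the Euclidean norm. We look for $x^*\in Q$ such that
$$
\langle g(x^*),x^*-y\rangle\le 0\qquad\forall y\in Q. \tag{1}
$$
Throughout, $g:\mathbb R^n\to\mathbb R^n$ is continuous, strictly monotone and of class $W^{1,1}_{\rm loc}$. The last condition holds, for instance, for locally Lipschitz $g$. We assume that (1) has a solution, which is then unique. Complexity means the number of evaluations of $g$.

For almost every $p$ the Jacobian $g'(p)$ is defined. Put
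$$
L(p)=\|g'(p)\|,\qquad \mu(p)=\min_{\|e\|=1}\langle g'(p)e,e\rangle,\qquad \gamma(p)=\frac{L(p)}{\mu(p)}\in[1,\infty],
$$
where $0/0=1$. We call $\gamma(p)$ the *pointwise condition number*. Our hypothesis, on an open set specified in each statement, is
$$
L(p)\le\gamma\,\mu(p)\quad\text{for almost every }p, \tag{2}
$$
with a constant $\gamma\ge1$. An $L$-Lipschitz, $\mu$-strongly monotone operator satisfies (2) with $\gamma=L/\mu$.

The norm is a convex function of a matrix, and the least eigenvalue of the symmetric part is concave. So the matrices allowed by (2) form a closed convex cone. In particular, (2) is preserved under sums with nonnegative weights and under mollification.

**Remark 1.** Let (2) hold on $\mathbb R^n$. Mollifying and integrating along a segment gives
$$
\langle g(x)-g(y),x-y\rangle\ge\gamma^{-1}\|g(x)-g(y)\|\,\|x-y\|.
$$
Maps with this property are called $\delta$-monotone in quasiconformal geometry [8]. For $Q=\mathbb R^n$ it bounds the angle between $g(x)$ and $x-x^*$. The normalized method of N. Z. Shor with geometrically decreasing steps [9, 10] therefore needs $O(\gamma^2\ln(1/\varepsilon))$ iterations.

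No choice of step lengths improves this. Take $g(x)=x+\sqrt{\gamma^2-1}\,Kx$, where $K$ rotates the plane through a right angle. Every step along $g(x)$ leaves at least the fraction $1-\gamma^{-2}$ of the squared distance to the solution.

We turn to the main results. For $x\in Q$ and $h>0$ write
$$
Q_h(x)=\{u\in Q:\|u-x\|\le h\}.
$$
The *step of radius $h$ from $x$* computes
$$
y\in\arg\min_{u\in Q_h(x)}\langle g(x),u\rangle,\qquad v=2y-x,\qquad x^+\in\arg\min_{u\in Q_h(x)}\langle g(x)+g(v),u\rangle. \tag{3}
$$
Any minimizers may be chosen. A step uses two values of $g$.

> **Algorithm 1. Method for VIs with a bounded pointwise condition number**
>
> **Input:** $x_0\in Q$, $\gamma\ge 1$, and $R_0=R\ge\|x_0-x^*\|$, $R>0$. For $k=0,1,2,\dots$:
>
> 1. Put $h_k=R_k/(50\sqrt\gamma)$.
> 2. Obtain $x_{k+1}$ by the step (3) of radius $h_k$ from $x_k$.
> 3. Put $R_{k+1}=(R_k^2-h_k^2)^{1/2}$.

**Remark 2.** For $Q=\mathbb R^n$ and nonzero denominators, the step is
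$$
v=x-2h\frac{g(x)}{\|g(x)\|},\qquad x^+=x-h\frac{g(x)+g(v)}{\|g(x)+g(v)\|}.
$$
This is a normalized version of Heun's predictor–corrector rule. The other ingredients also have precedents. Geometric step lengths come from [9, 10], linear minimization over a small part of the feasible set is used in [11], and evaluation at a reflected point in [12].

Denote the monotonicity gain between $a$ and $x$ by
$$
\psi_a(x)=\langle g(x)-g(a),x-a\rangle\ge0 .
$$

**Theorem 1.** *Let $a\ne x$ and $r=\|x-a\|/\sqrt\gamma$. Suppose that (2) holds on an open set containing*
$$
Z=\left\{p:\ \tfrac13\|x-a\|\le\|p-a\|\le\|x-a\|,\ \ \operatorname{dist}(p,[a,x])\le r/6\right\}.
$$
*Then for every $y$ with $\|y-x\|\le r/24$,*
$$
\|g(x)-g(y)\|\le\frac{12\sqrt\gamma}{\|x-a\|}\,\bigl(\psi_a(x)+\psi_a(y)\bigr). \tag{4}
$$

*Proof.* The mollifications of $g$ are monotone and converge to $g$ pointwise. When the kernel has small support, they satisfy (2) everywhere on $Z$. So we may assume that $g$ is smooth. After translating and subtracting a constant, we may also assume that $a=0$ and $g(0)=0$. Write $\psi(z)=\langle g(z),z\rangle$.

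*Step 1: the mean of $L(p)$ over a thin parallelogram.* Fix $u$ with $\|u\|\le r/2$. Put $\xi=(x+u)/2$, $\eta=(x-u)/2$ and
$$
z(s,t)=\tfrac13x+s\xi+t\eta,\qquad 0\le s,t\le\tfrac23 .
$$
In the variables $\tau=\frac13+\frac{s+t}2$ and $\sigma=\frac{s-t}2$ we have $z=\tau x+\sigma u$ and $ds\,dt=2\,d\tau\,d\sigma$. The square becomes
$$
\Omega=\left\{(\tau,\sigma):\ |\sigma|\le\min\{\tau-\tfrac13,\,1-\tau\}\right\}.
$$
Since $\|u\|\le\|x\|/2$ and $\|\sigma u\|\le r/6$, all the points $z(s,t)$ lie in $Z$.

With $J=g'(z)$, condition (2) gives $\langle Jx,x\rangle\ge r^2L(z)$, while $\langle Ju,u\rangle\le r^2L(z)/4$. Hence
$$
\partial_s\langle g(z),\eta\rangle+\partial_t\langle g(z),\xi\rangle
=\langle J\xi,\eta\rangle+\langle J\eta,\xi\rangle
=\tfrac12\bigl(\langle Jx,x\rangle-\langle Ju,u\rangle\bigr)\ge\tfrac38r^2L(z). \tag{5}
$$
The integral of the left side over the square is
$$
\int_0^{2/3}\langle g(z(\tfrac23,t))-g(z(0,t)),\eta\rangle\,dt+\int_0^{2/3}\langle g(z(s,\tfrac23))-g(z(s,0)),\xi\rangle\,ds .
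$$
By monotonicity, $\langle g(z),\eta\rangle$ is nondecreasing in $t$, and $\langle g(z),\xi\rangle$ is nondecreasing in $s$. Also $z(0,0)=x/3$ and $z(\frac23,\frac23)=x$. So this integral is at most
$$
\tfrac23\langle g(x)-g(x/3),\xi+\eta\rangle\le\tfrac23\psi(x).
$$
Together with (5), this gives
$$
\iint_\Omega L(\tau x+\sigma u)\,d\tau\,d\sigma\le\frac{8\psi(x)}{9r^2}\le\frac{\psi(x)}{r^2}.
$$

Now let $\|d\|\le r/6$ and take $u=3d$. The set $\{\frac12\le\tau\le\frac34,\ 0\le\sigma\le\tau/3\}$ lies in $\Omega$, and
$$
g(\tau(x+d))-g(\tau x)=\int_0^{\tau/3}g'(\tau x+\sigma u)\,u\,d\sigma .
$$
Therefore
$$
\int_{1/2}^{3/4}\|g(\tau(x+d))-g(\tau x)\|\,d\tau\le\frac{\psi(x)}{2r}\qquad\text{whenever }\|d\|\le r/6. \tag{6}
$$

*Step 2: passing from the interior of a segment to its end.* Let $z,d\in\mathbb R^n$ be arbitrary, let $0<\tau<1$, and put $m=\tau(z+d)$. By monotonicity,
$$
0\le(1-\tau)\langle g(m),m\rangle+\tau\langle g(m)-g(z),m-z\rangle
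=\tau\bigl[\langle g(m)-\tau g(z),d\rangle+(1-\tau)\psi(z)\bigr].
$$
Thus
$$
\langle\tau g(z)-g(\tau(z+d)),d\rangle\le(1-\tau)\psi(z). \tag{7}
$$

*Step 3: conclusion.* We may assume $g(x)\ne g(y)$. Let $d$ have length $r/8$ and the direction of $g(x)-g(y)$. Put $d'=y-x-d$, so that $\|d'\|\le r/6$, and put $\Psi=\psi(x)+\psi(y)$. Add the inequalities (7) for the pairs $(x,d)$ and $(y,-d)$, and divide by $r/8$:
$$
\tau\|g(x)-g(y)\|\le\frac{8(1-\tau)}r\Psi+\|g(\tau(x+d))-g(\tau x)\|+\|g(\tau(x+d'))-g(\tau x)\|.
$$
Integrating over $\frac12\le\tau\le\frac34$ and using (6) twice, we obtain
$$
\frac5{32}\|g(x)-g(y)\|\le\frac{3\Psi}{4r}+\frac{\psi(x)}r\le\frac{7\Psi}{4r}.
$$
Since $\frac{32}5\cdot\frac74<12$, this proves (4). $\square$

**Remark 3.** Step 1 adapts d'Alembert's integration over a characteristic parallelogram of the wave equation. The skew-symmetric part of the Jacobian cancels in (5). This is why (4) contains $\sqrt\gamma$, whereas the angle bound of Remark 1 gives only $\gamma$. The order $\sqrt\gamma$ is exact, as the example $g(x)=(x_1,\gamma x_2)$, $a=0$, $x=(1,0)$, $y=(1,1/(24\sqrt\gamma))$ shows.

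From now on $\psi=\psi_{x^*}$. To a step (3) we attach the affine function
$$
A(z)=\langle g(x),x-z\rangle+\langle g(v),v-z\rangle. \tag{8}
$$

**Lemma 1.** *Every step (3) has the following properties.*

*(a) $A(x^*)\ge\psi(x)+\psi(v)$.*

*(b) If $z\in Q$ and $A(z)>3h\|g(v)-g(x)\|$, then $\|x^+-z\|^2\le\|x-z\|^2-h^2$.*

*Proof.* Since $x+v=2y$,
$$
A(x^*)=\psi(x)+\psi(v)+2\langle g(x^*),y-x^*\rangle .
$$
The last term is nonnegative by (1), which proves (a).

By the choice of $y$, and because $\|v-x^+\|\le3h$,
$$
A(x^+)=2\langle g(x),y-x^+\rangle+\langle g(v)-g(x),v-x^+\rangle\le3h\|g(v)-g(x)\|.
$$
Under the hypothesis of (b) it follows that
$$
\langle g(x)+g(v),x^+-z\rangle=A(z)-A(x^+)>0.
$$
So the points $x^++t(z-x^+)$, $0<t\le1$, belong to $Q$ and give a smaller value than $x^+$ in the last problem of (3). They must therefore lie at distance greater than $h$ from $x$. Letting $t\to0$, we find that $\|x^+-x\|=h$ and $\langle x^+-x,z-x^+\rangle\ge0$. Hence $\|z-x\|^2\ge h^2+\|z-x^+\|^2$. $\square$

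The decrease by $h^2$ in (b) is the one known for exact minimization of a convex function over a ball [13]. Theorem 1 lets us obtain it from two values of the operator.

**Theorem 2.** *Let $\|x_0-x^*\|\le R$, and let (2) hold on $U=\{p:\operatorname{dist}(p,Q)<R/\sqrt\gamma\}$. Then the iterates of Algorithm 1 satisfy*
$$
\|x_k-x^*\|^2\le R^2\exp\left(-\frac{k}{2500\,\gamma}\right),\qquad k=0,1,2,\dots \tag{9}
$$

*Proof.* We show by induction that $\|x_k-x^*\|\le R_k$. This suffices, because $R_{k+1}^2=(1-\frac1{2500\gamma})R_k^2$.

If $\|x_k-x^*\|<0.96R_k$, then
$$
\|x_{k+1}-x^*\|\le0.96R_k+h_k\le0.98R_k\le R_{k+1}.
$$

Otherwise $r=\|x_k-x^*\|/\sqrt\gamma$ satisfies $48h_k\le r\le R/\sqrt\gamma$. The reflected point $v_k$ obeys $\|v_k-x_k\|\le2h_k\le r/24$. The set $Z$ of Theorem 1 for $a=x^*$ and $x=x_k$ lies in $U$, because $[x^*,x_k]\subset Q$. Moreover $\psi(x_k)>0$ by strict monotonicity. Writing $A_k$ for the function (8) of this step, we get from Theorem 1 and Lemma 1(a)
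$$
3h_k\|g(v_k)-g(x_k)\|\le\tfrac{36}{48}\bigl(\psi(x_k)+\psi(v_k)\bigr)<A_k(x^*).
$$
Lemma 1(b) with $z=x^*$ gives $\|x_{k+1}-x^*\|^2\le R_k^2-h_k^2=R_{k+1}^2$. $\square$

All points used by Algorithm 1 and by this proof lie in the open convex set $U$. So for Theorem 2 it is enough that $g$ be defined, with the standing properties, on $U$.

**Corollary 1.** *Let $\gamma\ge3$ and $0<\varepsilon\le1/9$. Over all dimensions and all problems satisfying the hypotheses of Theorem 2, the deterministic complexity of finding a point within $\varepsilon R$ of $x^*$ is $\Theta(\gamma\ln(1/\varepsilon))$.*

*Proof.* The upper bound is (9). The lower bound is the classical resisting-oracle argument for affine operators (cf. [14]), which we recall.

Consider a method that makes $N$ queries. Let $Q=\mathbb R^n$ with $n\ge3N+3$, and put $x_0=0$, $m=2N+2$, $\alpha=(\gamma-1)/2$. For orthonormal $u_1,\dots,u_m$ define
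$$
g(x)=(1+\alpha)x-\alpha Sx-\beta u_1,\qquad S=\sum_{t<m}u_{t+1}u_t^{T}.
$$
Since $\|S\|\le1$, condition (2) holds. The solution is proportional to $\sum_t q^{t-1}u_t$ with $q=\frac{\gamma-1}{\gamma+1}$. Choose $\beta$ so that $\|x^*\|=R$; this choice does not depend on the vectors $u_t$.

Fix $u_1$. After the $t$-th query, choose $u_{t+1}$ orthogonal to $u_1,\dots,u_t$ and to all queries so far. The $t$-th answer then depends only on $u_1,\dots,u_{t+1}$. At the end, complete the orthonormal system with $u_{N+2},\dots,u_m$ orthogonal to all queries and to the output. The squared error is at least
$$
R^2\frac{q^{2N+2}}{1+q^{2N+2}}\ge \frac{R^2}{9}e^{-6N/\gamma}.
$$
Hence accuracy $\varepsilon R$ requires $N\ge\frac\gamma3\ln\frac1{3\varepsilon}\ge\frac\gamma6\ln\frac1\varepsilon$. $\square$

We now dispense with the inputs $\gamma$ and $R$. By Lemma 1(a), the inequality $A(x^*)\ge0$ holds for every radius $h$. So projecting onto such inequalities cannot increase the distance to the solution, even when the parameters are wrong. This safeguard is familiar from hyperplane projection methods [15].

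> **Algorithm 2. The test $(x,\rho,T)$**
>
> **Input:** $x\in Q$, $\rho>0$, and an integer $T\ge1$.
>
> 1. Starting from $x$, make $T$ consecutive steps (3) of radius $h=3\rho/\sqrt T$. Let $A_0,\dots,A_{T-1}$ be their functions (8).
> 2. Let $x'$ be the projection of $x$ onto $P=\{z\in Q: A_k(z)\ge0,\ 0\le k<T\}$.
>
> **Output:** $x'$. The test *succeeds* if $\|x'-x\|>\rho$.

**Lemma 2.** *Put $D=\|x-x^*\|$.*

*(a) If the test succeeds, then $\|x'-x^*\|^2<D^2-\rho^2$. In particular, $D>\rho$.*

*(b) Suppose that $D\ge20\rho$, that (2) holds on $\{p: D/4<\|p-x^*\|<2D\}$, and that $T\ge2\cdot10^4\gamma$. Then the test succeeds.*

*Proof.* The set $P$ is closed and convex and contains $x^*$. Hence $\|x'-x^*\|^2\le D^2-\|x'-x\|^2$, which gives (a).

For (b), suppose that $\|x'-x\|\le\rho$. Put $\theta=\rho/D$ and $z=(1-\theta)x'+\theta x^*\in Q$. Then $\|z-x\|\le2\rho$. Let $x_k,v_k$ be the points generated by the test, starting from $x_0=x$. Since $A_k$ is affine and $A_k(x')\ge0$, Lemma 1(a) gives
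$$
A_k(z)\ge\theta\bigl(\psi(x_k)+\psi(v_k)\bigr). \tag{10}
$$

We claim that $\|x_k-z\|^2\le4\rho^2-kh^2$ for $0\le k\le T$. This holds for $k=0$. If it holds for some $k<T$, then $\|x_k-x\|\le4\rho\le D/5$, so
$$
0.8D\le\|x_k-x^*\|\le1.2D.
$$
The set $Z$ for $a=x^*$ and the point $x_k$ therefore lies in the shell where (2) holds. Also $h\le\rho/(47\sqrt\gamma)$, so $\|v_k-x_k\|\le 2h\le\|x_k-x^*\|/(24\sqrt\gamma)$. By Theorem 1 and (10),
$$
3h\|g(v_k)-g(x_k)\|\le\frac{45h\sqrt\gamma}{D}\bigl(\psi(x_k)+\psi(v_k)\bigr)<A_k(z).
$$
Lemma 1(b) now proves the claim for $k+1$. For $k=T$ the claim reads $\|x_T-z\|^2\le4\rho^2-9\rho^2$, a contradiction. $\square$

The next method chooses $T$ by a variant of the universal restart schedule of M. Luby, A. Sinclair and D. Zuckerman [16], and chooses $\rho$ by bisection.

> **Algorithm 3. Adaptive method without parameters**
>
> **Input:** $w_1\in Q$. For $i=1,2,\dots$:
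>
> 1. Let $T_i$ be the largest power of two dividing $i$. Put $j_-=-i$, $j_+=i$, $w_{i+1}=w_i$.
> 2. While $j_+-j_->1$, put $j=\lfloor(j_-+j_+)/2\rfloor$ and run the test $(w_i,2^j,T_i)$. **If** it succeeds, put $j_-=j$ and let $w_{i+1}$ be its output. **Otherwise** put $j_+=j$.

For an integer $j$, define the condition number at scale $2^j$ by
$$
\gamma_j=\operatorname{ess\,sup}\{\gamma(p):\ 2^{j-2}<\|p-x^*\|<2^{j+2}\}.
$$

**Theorem 3.** *The distances $D_i=\|w_i-x^*\|$ in Algorithm 3 do not increase. Let $0<\delta<D_1$, and suppose that*
$$
\Gamma=2+|\log_2D_1|+\sum_{j=\lfloor\log_2\delta\rfloor}^{\lfloor\log_2D_1\rfloor}\gamma_j \tag{11}
$$
*is finite. Then the algorithm reaches a point within $\delta$ of $x^*$ after at most $C\,\Gamma\ln^2\Gamma$ evaluations of $g$, where $C$ is an absolute constant.*

*Proof.* The first assertion follows from Lemma 2(a).

Consider an index $i>\Gamma+4$ with $D_i>\delta$. Put $j=\lfloor\log_2D_i\rfloor$ and $J=\lfloor\log_2(D_i/20)\rfloor$. The sum in (11) has at least $\log_2(D_1/\delta)$ terms, each at least 1. Hence $|J|\le\Gamma+4<i$.

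Call $i$ *productive* if $T_i\ge2\cdot10^4\gamma_j$. For such $i$, every test of radius at most $2^J$ succeeds by Lemma 2(b). So $j_+>J$ throughout the bisection, which ends with $j_-\ge J>-i$. The point $w_{i+1}$ is thus the output of a successful test of radius at least $2^J>D_i/40$. By Lemma 2(a),
$$
D_{i+1}^2\le\left(1-\tfrac1{1600}\right)D_i^2. \tag{12}
$$

The indices under consideration with a given $j$ are consecutive. At most $2300$ of them are productive, because $(1-\frac1{1600})^{2300}<\frac14$. Let $2^m$ be the least power of two that is at least $2\cdot10^4\gamma_j$. Every one of these indices that is divisible by $2^m$ is productive. So there are $O(\gamma_j)$ indices with this value of $j$.

Summing over $j$, accuracy $\delta$ is reached after $I=O(\Gamma)$ iterations. Iteration $i$ uses at most $2T_i\lceil\log_2(2i)\rceil$ evaluations, and $\sum_{i\le I}T_i\le I(1+\log_2I)$. This gives the stated bound. $\square$

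**Remark 4.** The sum in (11) is the number of distance scales times their mean condition number. This mean plays the role of the averaged constant $\hat\beta/\mu$ of [5], with the denominator localized as well. It is determined by the operator and the solution, and not by the run of the method. Theorem 3 also covers degenerate solutions. For example, if $\gamma_j=O(2^{-\alpha j})$ as $j\to-\infty$ for some $\alpha>0$, and all $\gamma_j$ are finite, the complexity is $O(\delta^{-\alpha}\ln^2(1/\delta))$.

When (2) holds everywhere and the budget is fixed in advance, the factor $\ln^2\Gamma$ can be removed.

**Theorem 4.** *There are absolute constants $c,C>0$ and a method with the following property. The method receives only $x_0\in Q$ and $N$, and makes at most $N$ evaluations of $g$. If (2) holds on $\mathbb R^n$, $D=\|x_0-x^*\|>0$, and $N\ge C(\gamma\ln(2\gamma)+|\ln D|)$, then its output $\hat x$ satisfies*
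$$
\|\hat x-x^*\|\le800\,D\exp(-cN/\gamma).
$$

*Proof.* All tests use $T=\lfloor N/(10\log_2N)\rfloor$. For $C$ large enough, $T\ge2\cdot10^4\gamma$ and $|\log_2D|+6<N$. By Lemma 2, success of a test $(x,\rho,T)$ implies $\|x-x^*\|>\rho$, and failure implies $\|x-x^*\|<20\rho$.

First run the bisection of Algorithm 3 at $x_0$, starting from $j_\pm=\pm N$. As in the proof of Theorem 3, it ends with $D/40<2^{j_-}<D$. Put $R=40\cdot2^{j_-}$, so that $D<R<40D$.

Now set $\hat\gamma=\ell=1$ and $\hat x=x_0$. While $10^4\hat\gamma\ell\le N/4$, repeat the following round. Run $5000\hat\gamma\ell$ iterations of Algorithm 1 with input $(x_0,\hat\gamma,R)$, and apply the test with $\rho=Re^{-\ell}$ to the last iterate. If the test succeeds, double $\hat\gamma$. Otherwise store that iterate as $\hat x$ and double $\ell$.

The product $\hat\gamma\ell$ doubles in every round, so Algorithm 1 uses at most $N/2$ evaluations in total. There are at most $2\log_2N+2$ tests, including the bisection, and they also use at most $N/2$ evaluations.

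If $\hat\gamma\ge\gamma$, the last iterate is within $\rho$ of $x^*$ by Theorem 2, and the test fails. Hence $\hat\gamma<2\gamma$ at all times, and at termination $\ell>N/(8\cdot10^4\gamma)$. Finally, the inequality $\|\hat x-x^*\|\le20Re^{-\ell/2}$ holds initially and after every round. Together with $R<40D$, this proves the theorem. $\square$

We finish with examples. For $p>1$, the Jacobian of $\|x\|^{p-2}x$ is symmetric, with eigenvalues among $\|x\|^{p-2}$ and $(p-1)\|x\|^{p-2}$. Since (2) is preserved under sums, it holds on $\mathbb R^n$ for
$$
g(x)=g_0(x)+\sum_{i=1}^m c_i\|x-a_i\|^{p_i-2}(x-a_i),\qquad c_i>0,\quad 1+\tfrac1\gamma\le p_i\le1+\gamma. \tag{13}
$$
Here $g_0$ is either constant or any $L$-Lipschitz, $\mu$-strongly monotone operator with $L/\mu\le\gamma$, not necessarily potential. If some $p_i<2$, the operator (13) is not even locally Lipschitz. The estimate (9) does not depend on the number of terms, their weights or their centers.

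The difference from [5] lies in the behavior of the methods and not only in their estimates. Let $Q$ be the unit ball and
$$
g(x)=(1+M\|x\|^2)x,\qquad M\ge2 .
$$
Then $x^*=0$, the global monotonicity constant is $\mu=1$, and (2) holds with $\gamma=3$. So Algorithm 1 converges at a rate independent of $M$.

Start the adaptive method of [5, Algorithm 2] from a unit vector $y_0=e$. In the notation of that paper, $y_i=t_ie$ with $|t_i|\le1$, and $\lambda_0=t_0=1$. The point $x_k$ is the projection onto $Q$ of
$$
-\frac M{S_k}\sum_{i\le k}\lambda_it_i^3\,e,\qquad S_k=\sum_{i\le k}\lambda_i.
$$
While $S_k\le4/3$, this gives $x_k=-e$ and $t_{k+1}>-1$, and the output $\widetilde y_k=S_k^{-1}\sum_{i\le k}\lambda_iy_i$ has norm at least $1/2$. The acceptance test of [5] then requires
$$
\sqrt{\beta_{k+1}(\beta_{k+1}+1)}\ge1+M(t_{k+1}^2-t_{k+1}+1)\ge1+\tfrac34M .
$$
Thus $\beta_{k+1}\ge3M/4$ and $S_{k+1}=(1+1/\beta_{k+1})S_k\le e^{4/(3M)}S_k$. Since $e^{4/15}<4/3$, the error of that method stays at least $1/2$ for all $k\le M/5$.

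We have not optimized the absolute constants. Our bounds count values of $g$ and treat the convex auxiliary problems in (3) and in Algorithm 2 as solved exactly. Two questions remain open. The first is whether Theorem 2 has an analog when $g$ is defined, and satisfies (2), only on $Q$. The second is whether gradients of convex functions satisfying (2) admit the accelerated complexity $O(\sqrt\gamma\ln(1/\varepsilon))$.
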